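\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}[1]{\|#1\|_{2\rightarrow2}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{A short proof that semidefinite programming\\ clusters subgaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mixon, Villar and Ward that, for a well-separated subgaussian mixture, the optimizer $X$ of the Peng--Wei relaxation of $k$-means is close to the planted clustering in Frobenius norm.
The proof reads $I-X$ as a graph Laplacian and bounds the energy of the true centers by one application of Cauchy--Schwarz.
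It uses no reference program and no dual certificate, and its only probabilistic ingredient is the usual bound on the spectral norm of the noise.
It also removes a hypothesis from the theorem, and yields a denoising bound that does not depend on the positions of the centers.
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N$ be independent random points in $\mathbb{R}^m$ whose indices are split into $k\geq2$ hidden clusters $A_1,\ldots,A_k$ of sizes $n_1,\ldots,n_k\geq1$.
The points of cluster $t$ follow a subgaussian distribution with mean $\gamma_t$ and with variance at most $\sigma_{\max}^2$ in every direction, and the means are separated by $\Delta_{\min}:=\min_{a\neq b}\|\gamma_a-\gamma_b\|_2>0$.
To look for the clusters, one may put $D_{ij}:=\|x_i-x_j\|_2^2$ and solve the semidefinite program (SDP) that Peng and Wei~\cite{PW07} proposed as a relaxation of $k$-means:
\begin{equation}
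\label{eq.sdp}
\text{minimize}\quad\Tr(DX)
\qquad\text{subject to}\quad
\Tr(X)=k,\quad X1=1,\quad X\geq0,\quad X\succeq0.
\end{equation}
The last two constraints ask that $X$ have nonnegative entries and be symmetric positive semidefinite.
Writing $1_t$ for the indicator vector of $A_t$, the hidden clustering corresponds to the feasible point
\begin{equation}
\label{eq.planted}
X_R:=\sum_{t=1}^k\frac{1}{n_t}1_t1_t^\top.
\end{equation}
Why must a minimizer $X_D$ of \eqref{eq.sdp} lie near $X_R$ once $\Delta_{\min}/\sigma_{\max}$ is large, and how little do we need to know about the noise to prove it?

The main theorem of Mixon, Villar and Ward~\cite[Theorem~2]{MVW17} shows that, for clusters of comparable size, a separation of order $k\sigma_{\max}$ makes $\fro{X_D-X_R}$ small, however large $N$ is.
The relaxation has been studied extensively, and the analyses closest to this question are of three kinds:
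\begin{itemize}
\item[(a)] compare \eqref{eq.sdp} with a reference program whose minimizer is $X_R$,
\item[(b)] expand the objective and control each random term uniformly over the feasible set, or
\item[(c)] construct a dual certificate.
\end{itemize}

The original proof is of kind (a), and follows a strategy of Gu\'edon and Vershynin~\cite{GV16}.
It replaces $D$ by a random matrix $R$ defined by truncation, centers $D-R$, and splits the result in two.
One part is bounded in spectral norm.
The other is bounded in a mixed $\ell_1/\ell_\infty$ norm, which calls for moment and concentration estimates on dependent truncated entries.

Kind (b) includes the work of Giraud and Verzelen~\cite{GV18}, and that of Fei and Chen~\cite{FC18} on a related SDP for clusters of equal size.
Kind (c) was developed for exact recovery~\cite{ABC15,LLLSW17,CY21}, and J.~Chen and Yang~\cite{CY26} recently extended it to partial recovery for spherical Gaussians.
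Under their own assumptions on the noise or the cluster sizes, \cite{GV18,FC18,CY26} obtain misclassification rates that decay exponentially in the signal-to-noise ratio.
These finer conclusions take considerably more work, and we do not pursue them.

Our route starts from the familiar formula for the quadratic form of a graph Laplacian.
Regard a feasible $X$ as a weighted graph on the $N$ indices.
Its rows and columns sum to $1$, so for any matrix $Y=[y_1\cdots y_N]$, expanding the squares gives
\begin{equation}
\label{eq.energy}
\En_X(Y):=\frac12\sum_{i,j=1}^NX_{ij}\|y_i-y_j\|_2^2=\Tr\big(Y(I-X)Y^\top\big).
\end{equation}
We call this the \emph{energy} of $Y$.
Now split the data matrix $P=[x_1\cdots x_N]$ into signal and noise:
\[
P=M+G,\qquad M=[\mu_1\cdots\mu_N],\qquad G=[g_1\cdots g_N],\qquad \mu_i:=\gamma_t\ \text{ for }i\in A_t.
\]
The SDP minimizes $\Tr(DX)=2\En_X(P)$, while $\En_X(M)$ measures the weight that $X$ places between different clusters.
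The task is therefore to pass from the energy of $P$ to the energy of $M$, and the obstacle is the cross term $\Tr(M(I-X)G^\top)$.
This is the term that necessitates the truncation in~\cite{MVW17}.
Our observation is that $M(I-X)$ has rank at most $k$, whatever the rank of $X$, and that its squared Frobenius norm is at most $\En_X(M)$.
Hence the cross term can be absorbed into the very quantity we are bounding.

\textbf{Our contribution.}
We show that every data set, random or not, satisfies
\begin{equation}
\label{eq.deterministic}
\fro{X_D-X_R}^2\leq\frac{24\min\{k,m\}\,\op{G}^2}{n_{\min}\Delta_{\min}^2},
\end{equation}
where $n_{\min}:=\min_tn_t$ and $\op{\cdot}$ is the spectral norm.
The theorem of~\cite{MVW17} then follows from the standard estimate $\op{G}^2\lesssim N\sigma_{\max}^2$, which we also prove.

Several ingredients are borrowed.
Controlling $\fro{X-X_R}$ by the weight between clusters (our Lemma~\ref{lem.distance}) is part of the proof of~\cite[Lemma~8]{MVW17}; see also~\cite[Lemma~S.1.2]{CY26}.
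The expansion into signal, cross and noise terms is also where analyses of kind (b) begin.
Using low rank to bound a Frobenius error by the spectral norm of the noise is a classical device in spectral clustering~\cite{KV09,AS12} and, together with the absorption step, in reduced-rank regression~\cite{BSW11}.
What we have not seen before is that the energy \eqref{eq.energy} makes this device available for the SDP (Lemma~\ref{lem.energy}).

\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results and compares them with those of~\cite{MVW17}.
Section~\ref{sec.main} contains the entire proof of the main theorem.
The remaining sections are supplementary: Sections~\ref{sec.denoising} and~\ref{sec.rounding} derive the denoising and rounding guarantees, and Section~\ref{sec.lower} shortens the proof of the accompanying lower bound in~\cite{MVW17}.

\section{Summary of results}
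\label{sec.summary}

Throughout, $r:=\min\{k,m\}$ and $\alpha:=\max_tn_t/n_{\min}$, so that $N\leq k\alpha n_{\min}$.
We take $\sigma_{\max}>0$ and quantify the subgaussian assumption by a constant $\kappa\geq1$ such that
\begin{equation}
\label{eq.subgaussian}
\mathbb{E}\langle g_i,u\rangle^2\leq\sigma_{\max}^2
\qquad\text{and}\qquad
\mathbb{E}\exp\bigg(\frac{\langle g_i,u\rangle^2}{\kappa^2\sigma_{\max}^2}\bigg)\leq2
\end{equation}
for every $i$ and every unit vector $u$.
For Gaussians with arbitrary covariances, $\kappa^2=8/3$ works.
Given a failure probability $\eta>0$, our only requirement on the sample size is
\begin{equation}
\label{eq.sample}
N\geq3\kappa^4\max\{m,\log(1/\eta)\}.
\end{equation}

\subsection{Guarantees for the relaxation}

We treat the three stages of the relax-and-round procedure of~\cite{MVW17} in turn.

\textbf{Step 1: Approximation.}
The argument is a chain of three inequalities:
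\begin{itemize}
\item The distance from $X$ to $X_R$ is controlled by the energy of $M$ (Lemma~\ref{lem.distance}).
\item For $X=X_D$, the energy of $M$ is controlled by $\op{G}$ (Lemma~\ref{lem.energy}).
\item With high probability, $\op{G}\lesssim\sqrt{N}\sigma_{\max}$ (Lemma~\ref{lem.noise}).
\end{itemize}
Together they give the main theorem.

\begin{theorem}
\label{thm.main}
Let $\epsilon,\eta>0$, assume \eqref{eq.sample}, and suppose that
\[
\Delta_{\min}^2\geq\frac{288}{\epsilon}\min\{k,m\}\,k\alpha\sigma_{\max}^2.
\]
Then with probability at least $1-\eta$, every minimizer $X_D$ of \eqref{eq.sdp} satisfies $\fro{X_D-X_R}^2\leq\epsilon$.
\end{theorem}

The proof is in Section~\ref{sec.main}.
For comparison, \cite[Theorem~2]{MVW17} reaches the same conclusion with probability $1-2\eta$ under the hypotheses
\[
\alpha\lesssim k\lesssim m,\qquad
N>\max\{c_1m,\,c_2\log(2/\eta),\,\log(c_3/\eta)\},\qquad
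\Delta_{\min}^2\geq\frac{C}{\epsilon}k^2\alpha\sigma_{\max}^2,
\]
and a remark there drops the first hypothesis at the price of replacing $k^2$ by $(\min\{k,m\}+\alpha)k$.
Theorem~\ref{thm.main} implies both versions, with $C=288$ and $c_1=c_2=3\kappa^4$, and it shows that the first hypothesis can be dropped for free.
Two details of this comparison deserve comment.

First, \cite{MVW17} defines $X_R$ as the minimizer of $\Tr(RX)$ over the feasible set, where $R$ equals one constant on all the diagonal blocks $A_t\times A_t$ and is strictly larger elsewhere.
The entries of a feasible $X$ are nonnegative and sum to $N$, so such a minimizer vanishes off the diagonal blocks.
It thus has $\En_X(M)=0$, and by Lemma~\ref{lem.distance} it is the matrix \eqref{eq.planted}.

Second, although $c_1$ and $c_2$ are called universal in the statement in~\cite{MVW17}, the proof there lets them depend on the subgaussian norm, as ours do.
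This dependence is necessary.
Take $k=m=2$, $n_1=n_2\geq4$, $\gamma_1=0$ and $\gamma_2=\Delta e_1$ with $\Delta\geq1$.
Put $L^2=2N\Delta^2$, and let each $g_i$ equal $\pm Le_2$ with probability $1/(2L^2)$ each, and $0$ otherwise, so that $\sigma_{\max}=1$.
With probability $NL^{-2}(1-L^{-2})^{N-1}\geq1/(4\Delta^2)$, exactly one $g_i$ is nonzero.
Comparison with the partition that isolates $x_i$ then gives
\[
2L^2\big(1-(X_D)_{ii}\big)\leq\Tr(DX_D)\leq N\Delta^2,
\]
so $(X_D)_{ii}\geq3/4$, whereas $(X_R)_{ii}\leq1/4$.
Thus, for any fixed $\Delta$, we have $\fro{X_D-X_R}^2\geq1/4$ with a probability that does not decay with $N$.

\textbf{Step 2: Denoising.}
The $i$th column $z_i$ of $PX_D$ is a weighted average of data points, and it serves as an estimate of $\mu_i$.
The energy bound controls these estimates directly.

\begin{theorem}
\label{thm.denoising}
Assume \eqref{eq.sample}. With probability at least $1-\eta$,
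\[
\frac1N\sum_{t=1}^k\sum_{i\in A_t}\|z_i-\gamma_t\|_2^2\leq144\min\{k,m\}\,\sigma_{\max}^2,
\]
and the same holds with each $\gamma_t$ replaced by the centroid $\tilde\gamma_t:=P1_t/n_t$.
\end{theorem}

We prove this in Section~\ref{sec.denoising}.
No separation is required.
The corresponding result \cite[Theorem~11]{MVW17} concerns separated spherical Gaussians with equal sample sizes, and its bound is of order $S^2k\sigma_{\max}^2$, where $S\gtrsim1$ depends on the arrangement of the centers and may be arbitrarily large.

\textbf{Step 3: Rounding.}
We keep the greedy rule of~\cite[Theorem~15]{MVW17}.
Given a radius $\rho$, start with all $N$ columns of $PX_D$, counted with multiplicity.
For $s=1,\ldots,k$, let $v_s$ be a remaining column with the most remaining columns within distance $2\rho$, and then delete all columns within distance $4\rho$ of $v_s$.

\begin{corollary}
\label{cor.rounding}
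Assume \eqref{eq.sample}, put $\rho:=17\sigma_{\max}\sqrt{rk\alpha}$, and suppose $\Delta_{\min}>8\rho$.
With probability at least $1-\eta$, there is a permutation $\pi$ of $\{1,\ldots,k\}$ such that, for every $s$,
\[
\|v_s-\gamma_{\pi(s)}\|_2\leq3\rho
\qquad\text{and}\qquad
\|v_s-\tilde\gamma_{\pi(s)}\|_2\leq4\rho.
\]
\end{corollary}

The proof is in Section~\ref{sec.rounding}.
For clusters of equal size, a separation of order $k\sigma_{\max}$ therefore suffices to locate every center to within $O(k\sigma_{\max})$.
This is \cite[Corollary~16]{MVW17} without the factor $S$.

\subsection{The bias of Voronoi means}

The second result of~\cite{MVW17} indicates that some dependence on $k$ is inherent in $k$-means.
Let $k=2d\leq2m$, and let the centers be $\pm e_1,\ldots,\pm e_d$.
Draw $x$ from the equally weighted mixture of the Gaussians $\mathcal{N}(\gamma_t,\sigma^2I)$.
Let $V_t$ be the set of points closer to $\gamma_t$ than to any other center, and define the \emph{Voronoi mean} $\nu_t:=\mathbb{E}[x\mid x\in V_t]$.

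\begin{theorem}[{\cite[Theorem~7]{MVW17}}]
\label{thm.lower}
For each $\sigma>0$, at least one of the following holds, with universal implied constants:
\[
\sigma\lesssim\Delta_{\min}/\sqrt{\log k},
\qquad\qquad
\min_t\|\nu_t-\gamma_t\|_2\gtrsim\sigma\sqrt{\log k}.
\]
\end{theorem}

The original proof combines a study of symmetry groups with a monotonicity lemma obtained by differentiating under the integral sign.
In Section~\ref{sec.lower}, Jensen's inequality does most of that work.
It is conjectured in~\cite{MVW17} that the optimal $k$-means centroids converge to the $\nu_t$; we do not address this conjecture.

\section{Proof of Theorem~\ref{thm.main}}
\label{sec.main}

Let $X$ be feasible in \eqref{eq.sdp}.
Taking $Y$ to be a single row in \eqref{eq.energy} shows that $I-X\succeq0$.
The eigenvalues of $X$ therefore lie in $[0,1]$, and so
\begin{equation}
\label{eq.squares}
X^2\preceq X\qquad\text{and}\qquad(I-X)^2\preceq I-X.
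\end{equation}
Our first lemma reduces the theorem to a bound on the energy of $M$.

\begin{lemma}
\label{lem.distance}
Every feasible $X$ satisfies $\displaystyle\fro{X-X_R}^2\leq\frac{4\,\En_X(M)}{n_{\min}\Delta_{\min}^2}$.
\end{lemma}

\begin{proof}
By \eqref{eq.squares}, both $\fro{X}^2$ and $\fro{X_R}^2$ are at most $k$.
The rows of $X$ sum to $1$, and $\|\mu_i-\mu_j\|_2\geq\Delta_{\min}$ whenever $i$ and $j$ lie in different clusters. Hence
\[
\fro{X-X_R}^2
\leq2k-2\Tr(XX_R)
=\sum_{t=1}^k\frac{2}{n_t}\sum_{i\in A_t}\sum_{j\notin A_t}X_{ij}
\leq\frac{2}{n_{\min}\Delta_{\min}^2}\sum_{i,j}X_{ij}\|\mu_i-\mu_j\|_2^2.\qedhere
\]
\end{proof}

The next lemma is the heart of the argument.

\begin{lemma}
\label{lem.energy}
If $X$ is feasible and $\Tr(DX)\leq\Tr(DX_R)$, then $\En_X(M)\leq6r\op{G}^2$.
\end{lemma}

\begin{proof}
Since $M(I-X_R)=0$ and $X_R\succeq0$, the hypothesis and \eqref{eq.energy} give
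\[
\En_X(M+G)\leq\En_{X_R}(M+G)=\Tr\big(G(I-X_R)G^\top\big)\leq\Tr(GG^\top).
\]
Expand the left-hand side with \eqref{eq.energy} and cancel $\Tr(GG^\top)$ to get
\begin{equation}
\label{eq.basic}
\En_X(M)\leq\Tr(GXG^\top)-2\Tr\big(M(I-X)G^\top\big).
\end{equation}
The first term on the right is at most $\Tr(X)\op{G}^2=k\op{G}^2$ because $X\succeq0$, and at most $\Tr(GG^\top)\leq m\op{G}^2$ because $X\preceq I$. That is,
\begin{equation}
\label{eq.quadratic}
\Tr(GXG^\top)\leq r\op{G}^2.
\end{equation}
For the second term, let $\Pi$ be the orthogonal projection onto the span of the $\gamma_t$.
Since $\Pi M=M$, we may replace $G$ by $\Pi G$ in this term.
Now $\fro{\Pi G}^2\leq r\op{G}^2$ because $\Pi$ has rank at most $r$, and $\fro{M(I-X)}^2\leq\En_X(M)$ by \eqref{eq.squares}.
Cauchy--Schwarz and the inequality $2ab\leq\frac12a^2+2b^2$ then give
\[
2\big|\Tr\big(M(I-X)G^\top\big)\big|
\leq2\fro{M(I-X)}\fro{\Pi G}
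\leq\tfrac12\En_X(M)+2r\op{G}^2.
\]
Thus \eqref{eq.basic} yields $\En_X(M)\leq\frac12\En_X(M)+3r\op{G}^2$, as required.
\end{proof}

These two lemmas prove \eqref{eq.deterministic}.
What remains is a standard net argument (compare \cite[Theorem~5.39]{Ver12}), which we write out because the clusters may have different covariances.

\begin{lemma}
\label{lem.noise}
Under \eqref{eq.sample}, we have $\op{G}^2\leq12N\sigma_{\max}^2$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$, and put $\lambda:=\kappa^{-2}\leq1$ and $W_i:=\lambda\langle g_i,u\rangle^2/\sigma_{\max}^2$.
By \eqref{eq.subgaussian}, $\mathbb{E}W_i\leq\lambda$ and $\mathbb{E}e^{W_i}\leq2$.
Comparing power series gives $e^{\lambda w}\leq1+\lambda w+\lambda^2(e^w-1)$ for $w\geq0$, so $\mathbb{E}e^{\lambda W_i}\leq1+2\lambda^2\leq e^{2\lambda^2}$.
By independence and Markov's inequality,
\[
\mathbb{P}\big(\|G^\top u\|_2^2>3N\sigma_{\max}^2\big)
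=\mathbb{P}\Big(\lambda\sum_{i=1}^NW_i>3N\lambda^2\Big)
\leq e^{-N\lambda^2}.
\]
The unit sphere of $\mathbb{R}^m$ has a $\frac12$-net $U$ of size at most $5^m$, and $\op{G}\leq2\max_{u\in U}\|G^\top u\|_2$ for any such net~\cite[Lemmas~5.2 and~5.3]{Ver12}.
By a union bound over $U$, the claimed estimate fails with probability at most $5^me^{-N/\kappa^4}$.
This is at most $\eta$, since \eqref{eq.sample} gives $N/\kappa^4\geq2m+\log(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
As $X_R$ is feasible, Lemma~\ref{lem.energy} applies to every minimizer $X_D$.
On the event of Lemma~\ref{lem.noise}, we use Lemma~\ref{lem.distance}, Lemma~\ref{lem.energy} and $N\leq k\alpha n_{\min}$ to obtain
\[
\fro{X_D-X_R}^2
\leq\frac{4\,\En_{X_D}(M)}{n_{\min}\Delta_{\min}^2}
\leq\frac{24r\op{G}^2}{n_{\min}\Delta_{\min}^2}
\leq\frac{288\,rk\alpha\sigma_{\max}^2}{\Delta_{\min}^2}
\leq\epsilon.\qedhere
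\]
\end{proof}

\section{Denoising}
\label{sec.denoising}

The denoising error is the difference of two matrices that we have already estimated.

\begin{proof}[Proof of Theorem~\ref{thm.denoising}]
With $X=X_D$, we have $PX-M=GX-M(I-X)$.
By \eqref{eq.squares}, \eqref{eq.quadratic} and Lemma~\ref{lem.energy},
\[
\fro{PX-M}\leq\sqrt{\Tr(GXG^\top)}+\sqrt{\En_X(M)}\leq(1+\sqrt6)\sqrt{r}\,\op{G}.
\]
Since $(1+\sqrt6)^2<12$, the first claim holds on the event of Lemma~\ref{lem.noise}.
The only property of $M$ used in this display is that its columns are constant on each cluster.
We may therefore repeat it with the centroid matrix $PX_R$ in place of $M$.
This replaces $G$ by $P(I-X_R)=G(I-X_R)$, whose spectral norm is at most $\op{G}$, and the second claim follows.
\end{proof}

\section{Rounding}
\label{sec.rounding}

The following argument is that of~\cite[Section~5]{MVW17}, with Theorem~\ref{thm.denoising} as its input.

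\begin{proof}[Proof of Corollary~\ref{cor.rounding}]
We work on the event of Lemma~\ref{lem.noise}.
Call the column $z_i$ \emph{good} if $\|z_i-\mu_i\|_2\leq\rho$.
By Theorem~\ref{thm.denoising}, at most $144rN\sigma_{\max}^2/\rho^2<n_{\min}/2$ columns are not good.

Suppose inductively that $v_1,\ldots,v_{s-1}$ have been matched to distinct clusters, and that the remaining good columns are exactly the good columns of the unmatched clusters.
Each unmatched cluster has more than $n_{\min}/2$ good columns, all within $2\rho$ of one another.
By the choice of $v_s$, more than $n_{\min}/2$ remaining columns lie within $2\rho$ of it.
One of these is good, and so $\|v_s-\gamma_t\|_2\leq3\rho$ for some unmatched $t$; set $\pi(s):=t$.
The good columns of cluster $t$ lie within $4\rho$ of $v_s$ and are deleted.
All other good columns are at distance at least $\Delta_{\min}-4\rho>4\rho$ and are unaffected.
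This completes the induction.

For the centroids, note that $\|\tilde\gamma_t-\gamma_t\|_2=\|G1_t\|_2/n_t\leq\op{G}/\sqrt{n_{\min}}\leq\sigma_{\max}\sqrt{12k\alpha}\leq\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}
\label{sec.lower}

Put $h(y):=\max_t\langle y,\gamma_t\rangle=\max_{j\leq d}|y_j|$.
As in~\cite{MVW17}, we use the classical fact that a standard Gaussian vector $w$ satisfies $\mathbb{E}h(w)\geq c\sqrt{\log(2d)}$ for a universal $c>0$; see~\cite[Section~3.3]{LT91}.

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Write $x=\gamma_T+\sigma w$, where $T$ is uniform on $\{1,\ldots,k\}$ and independent of $w$.
The centers are unit vectors, so $\langle y,\gamma_t\rangle=h(y)$ for $y\in V_t$.
The cells $V_t$ partition $\mathbb{R}^m$ up to a null set.
Signed permutations of the first $d$ coordinates permute them transitively, and preserve both $h$ and the law of $x$.
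Therefore
\[
\langle\nu_t,\gamma_t\rangle
=\mathbb{E}[h(x)\mid x\in V_t]
=\mathbb{E}h(\gamma_T+\sigma w)
\geq\sigma\,\mathbb{E}h(w)
\geq c\sigma\sqrt{\log k},
\]
where the first inequality is Jensen's, using that $h$ is convex and $\mathbb{E}\gamma_T=0$.
It follows that $\|\nu_t-\gamma_t\|_2\geq c\sigma\sqrt{\log k}-1$ for every $t$.
If $c\sigma\sqrt{\log k}\geq2$, this is at least $\frac{c}{2}\sigma\sqrt{\log k}$.
Otherwise $c\sigma\sqrt{\log k}<2\leq\sqrt2\,\Delta_{\min}$, which is the first alternative.
\end{proof}

\end{document}
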